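# Control and Bribery in Random Stable Marriage and Stable Roommates: The Price of a Pair

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many interventions are needed to make a prescribed pair of agents stable in a large market with complete, independent, uniformly random preference lists. The market is balanced in the marriage case and of even size in the roommates case. Suppose the two agents prefer $r$ and $s$ others to each other, out of $n$. Put $\Lambda=2\sqrt{rs/n}$ for Stable Marriage and $\Lambda=(r+s)/\sqrt n$ for Stable Roommates. With high probability, the following holds for all pairs with $\Lambda\ge\log^7 n$ at once. The optimal numbers of deleted agents and of deleted acceptable pairs are both $(1+o(1))\Lambda$, and a polynomial-time algorithm solves the second, NP-hard, problem within a factor of $1+o(1)$. Reordering the lists of other agents costs between $(1/2-o(1))\Lambda$ and $(1+o(1))\Lambda$. Adjacent swaps in those lists are far weaker: if $r$ and $s$ have order $n$, the cost is $n$ up to polylogarithmic factors, instead of $\sqrt n$. The main tool is an envelope theorem, which limits who can profit anywhere in a whole family of almost stable matchings.

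## 1 Introduction

In Stable Roommates, every agent ranks its possible partners. A matching is *stable* if it has no *blocking pair*, that is, no two agents who both prefer each other to their present situation. Stable Marriage is the two-sided case. Marriage instances always have a stable matching [7]. Roommates instances may have none, and Irving [9] showed how to decide this efficiently.

Boehmer et al. [4] asked how much an outside party must do to put a prescribed pair $\{a,b\}$ into some stable matching. They proposed the optimal cost as a measure of the pair's distance from stability. Chen and Schlotter [5] completed the worst-case classification of this goal, called $\mathsf{MP}$, in both settings. Deleting agents is tractable, and the four other standard actions are NP-hard. Both papers caution that worst-case hardness need not protect an actual market. This leaves open how large the cost typically is, and whether it is typically hard to optimize.

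**Example 1.1.** Take men $a,c,e$ and women $b,d,f$ with the lists
$$
\begin{array}{lll}
a: f\succ b\succ d,\quad & c: d\succ f\succ b,\quad & e: d\succ b\succ f,\\
b: e\succ a\succ c, & d: c\succ e\succ a, & f: c\succ a\succ e.
\end{array}
$$
Without $a$ and $b$, the only stable matching is $\{cd,ef\}$. Adding $ab$ to it creates the blocking pairs $af$ and $be$, and a controller could delete both. It is cheaper to delete only $cd$, after which $\{ab,cf,ed\}$ is stable.

Thus one well-placed action can remove several obstacles. Such indirect effects could be strong in random markets, where a single extra agent already changes the average ranks drastically [2]. We show that, for deleting pairs, they save only a vanishing fraction of the cost.

*Actions.* We consider two control actions and two bribery actions:

- $\mathsf{DelAg}$ deletes an agent.
- $\mathsf{DelAcc}$ makes one pair unacceptable.
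- $\mathsf{Reorder}$ replaces one agent's list by an arbitrary permutation of it.
- $\mathsf{Swap}$ exchanges two adjacent entries of one list.

As in [5], the agents $a$ and $b$ cannot be bribed.

*Our problem.* Let $\mathrm{opt}_{\mathcal A}$ be the least number of actions of type $\mathcal A$ after which some stable matching contains $\{a,b\}$. Let $r$ count the agents that $a$ prefers to $b$, and let $s$ count those that $b$ prefers to $a$. Define
$$
\Lambda=\begin{cases}2\sqrt{rs/n}\\ (r+s)/\sqrt n\end{cases}
\qquad
\nu=\begin{cases}\min\{r,s\}&\text{for marriage,}\\ r+s&\text{for roommates.}\end{cases}
$$

| Action | Worst case [4, 5] | Optimal cost in a random market |
|---|---|---|
| $\mathsf{DelAg}$ | in P | $(1+o(1))\Lambda$ |
| $\mathsf{DelAcc}$ | NP-complete | $(1+o(1))\Lambda$ |
| $\mathsf{Reorder}$ | NP-complete | between $(\frac12-o(1))\Lambda$ and $(1+o(1))\Lambda$ |
| $\mathsf{Swap}$ | NP-complete | between $\nu/\mathrm{polylog}\,n$ and $(r+s)\,\mathrm{polylog}\,n$ |

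**Table 1.** The goal $\mathsf{MP}$ in both settings. The last column holds under the assumptions of Theorem 1.2.

**Our contributions.** Logarithms are natural, and $\varepsilon=\log\log n/\log n$.

**Theorem 1.2.** *Consider Stable Marriage with $n+1$ agents per side, or Stable Roommates with $n+2$ agents and $n$ even. Let the lists be complete, independent and uniformly random. With probability $1-O(n^{-3})$, the following statements hold simultaneously for all acceptable pairs with $\Lambda\ge\log^7n$.*

1. *Both $\mathrm{opt}_{\mathsf{DelAg}}$ and $\mathrm{opt}_{\mathsf{DelAcc}}$ equal $(1+O(\varepsilon))\Lambda$. A deterministic polynomial-time algorithm finds a $\mathsf{DelAcc}$ solution of size $(1+O(\varepsilon))\Lambda$.*
2. *$(\frac12-O(\varepsilon))\Lambda\le \mathrm{opt}_{\mathsf{Reorder}}\le(1+O(\varepsilon))\Lambda$.*
3. *$\nu/\log^{101}n\le \mathrm{opt}_{\mathsf{Swap}}\le O((r+s)\log^2n)$.*

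The condition on $\Lambda$ excludes a vanishing fraction of the pairs. The price of control is $2/\sqrt n$ times a mean of the two ranks: the *geometric* mean for marriage and the *arithmetic* mean for roommates. The difference arises because a marriage market can shift welfare from one side to the other without any intervention.

The main work lies in the lower bounds for $\mathsf{DelAcc}$ and $\mathsf{Swap}$. A fixed almost stable matching is compatible with $\{a,b\}$ with probability at most about $e^{-\Lambda}$, which is too weak for a union bound over the controller's options. Our envelope theorem (Theorem 3.6) supplies a few benchmarks that all these matchings respect, with few exceptions. For a family of matchings whose defects lie in a common small set, it bounds even the union of the exceptions.

*Outline.* Section 2 fixes the model, and Section 3 proves the envelope theorem. Sections 4 and 5 treat control and bribery. Proofs of statements marked (⋆) are in the appendices.

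**Related work.** The closest results are those of [4, 5]. We use their description of optimal agent deletion through truncated lists. Boehmer et al. [4] also give a 2-approximation for $\mathsf{Reorder}$ in the marriage setting. Boehmer and Boehmer [3] study the opposite question, how easily stability is destroyed, through complexity results and experiments.

Our estimates build on Knuth's integral formula [11] and on Pittel's formulas for one and two stable outcomes [14, 15]; see also Chin and Michelen [6]. Lemma 3.1(a) is a version of Pittel's law of hyperbola [14]. Ashlagi, Braverman and Zhao [1] describe the empirical distribution of ranks in matchings that are stable outside a small set. We need control over individual agents instead. Balancing the numbers of unmatched agents on the two sides, which explains the geometric mean, is also central in Kanoria, Min and Qian [10]. We know of no earlier asymptotic formula for the cost of $\mathsf{MP}$.

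## 2 Preliminaries

We write $C$ and $c$ for positive absolute constants that may change from line to line, and we assume that $n$ is large. "W.h.p." means with probability $1-O(n^{-5})$. It therefore suffices to prove Theorem 1.2 w.h.p. for one fixed pair $\{a,b\}$.

### 2.1 Model for random markets

The *core* is the instance without $a$ and $b$, and $U$ is its set of agents. For marriage, $U$ has two *sides* of size $n$, and $\bar Y$ is the side opposite to $Y$. For roommates, there is a single side $Y=\bar Y=U$. For vectors indexed by $U$, write
$$z(A)=\sum_{v\in A}z_v,\qquad \langle x,y\rangle=\sum_Y x(Y)\,y(\bar Y).$$
Minima, maxima and positive parts $(\cdot)_+$ are taken coordinatewise.

We generate the lists from independent uniform *values* $X_{uv}\in[0,1]$, where $u$ prefers smaller values. We discard the event, of probability $O(n^{-8})$, that a value in the core is below $n^{-10}$. Expected counts are restricted to its complement. By Chernoff's bound, w.h.p.:

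**(V)** For every agent, every interval in $[0,1]$ of length $\lambda\ge C\log n/n$ contains between $\frac23\lambda n$ and $\frac32\lambda n$ of its values.

For a perfect matching $M$ of the core, put $z^M_v=X_{v,M(v)}$. We call $M$ *stable outside $B$* if each of its blocking pairs in the core meets $B$.

**Stable partitions.** A *stable partition* [16] is a permutation $\Pi$ of the agents with two properties. First, each agent that is not fixed finds its successor and predecessor acceptable, and weakly prefers the successor. Second, no two mutually acceptable agents prefer each other to their predecessors. Here a fixed point, or *singleton*, prefers every acceptable agent. The cycles of $\Pi$ are its *parties*.

Tan [16] showed that a stable partition whose even parties all have size two exists and can be found in polynomial time. We consider only such partitions. We write $x^\Pi_v$ and $y^\Pi_v$ for the values that $v$ gives to its successor and its predecessor.

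### 2.2 Objections

Condition on $\alpha=X_{ab}$ and $\beta=X_{ba}$. For marriage, let $a$ be the man, and put $\gamma_Y=\beta$ for the men and $\gamma_Y=\alpha$ for the women. For roommates, put $\gamma_U=\alpha+\beta$.

The ranks $r$ and $s$ are binomial with means $\alpha n$ and $\beta n$. Hence, in the range of Theorem 1.2, the following redefinitions change $\Lambda$ and $\nu$ w.h.p. only by factors $1+O(1/\log n)$:
$$
\Lambda=2\sqrt{\alpha\beta n}\ \text{ (marriage)},\qquad \Lambda=(\alpha+\beta)\sqrt n\ \text{ (roommates)},\qquad \nu=n\min_Y\gamma_Y .
$$
We use these versions from now on, and may assume $\frac12\log^7n\le\Lambda\le2\sqrt n$.

An *objection* to a vector $z\in[0,1]^U$ is an acceptable pair $\{v,a\}$ with $X_{av}<\alpha$ and $X_{va}<z_v$, or an acceptable pair $\{v,b\}$ with $X_{bv}<\beta$ and $X_{vb}<z_v$. The blocking pairs of $M\cup\{ab\}$ are those of $M$ together with the objections to $z^M$.

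Given the core, the number $\mathrm{ob}(z)$ of objections is a sum of independent indicators. Its mean is
$$
\sum_Y\gamma_Yz(Y)\ \ge\ \Lambda\sqrt{z(Y)z(\bar Y)/n}. \tag{1}
$$
For marriage this is the AM–GM inequality, and for roommates it is an equality.

**Observation 2.1.** *If $M$ is a perfect matching of the core and $M\cup\{ab\}$ has $\ell$ blocking pairs, then $\mathrm{opt}_{\mathsf{DelAcc}}\le\ell$ and $\mathrm{opt}_{\mathsf{Reorder}}\le\ell$. Moreover, $\mathrm{opt}_{\mathsf{DelAg}}\le2\,\mathrm{opt}_{\mathsf{Reorder}}$.*

*Proof.* Delete each blocking pair, or let one of its members in $U$ rank its partner first. For the last claim, delete the reordered agents and their partners. ∎

## 3 Almost stable matchings

This section concerns only the core. Put $\eta=\log^{-2}n$ and $\kappa=n/\log^{12}n$.

**Comparing two outcomes.** Part (b) of the first lemma says that if a side is worse off on average, then almost none of its members is better off.

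**Lemma 3.1 (⋆).** *W.h.p. the following holds for all $1\le k\le n/\log n$, all $B$ with $|B|\le k$, all perfect matchings $M,M'$ stable outside $B$, and every side $Y$. Let $z,z'$ be their value vectors, set to zero on $B$.*

*(a) $|z(Y)z(\bar Y)-n|\le C\sqrt{kn\log n}$, and $z_v\le Ck\,z(Y)\log n/n$ for all $v\in Y$.*

*(b) For marriage, if $z(Y)\ge(1+\eta)z'(Y)$, then at most $Ck\log^3n$ agents $v\in Y$ have $z_v<z'_v$.*

*(c) For roommates, $(z'-z)_+(U)\le C\sqrt{k\log n}$.*

*(d) For marriage, if $B=\emptyset$ and $M$ arises from $M'$ by eliminating a rotation (see [8]), then $z(Y)=(1+O(n^{-1/3}))z'(Y)$.*

**Lemma 3.2 (⋆).** *Let $1\le k\le n/\log n$ and $0<t\le\frac12$. Consider the pairs $(M,B)$ in which $M$ is a perfect matching, $|B|\le k$, and exactly $i$ blocking pairs of $M$ avoid $B$. Their expected number is at most $n^{O(k)}e^{2tn}t^{-i}$.*

For roommates, all almost stable matchings have nearly the same total value. To get an analogue of (b), we use a relaxation modelled on Irving's tables [9].

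A *table outside $B$* is a permutation $f$ of $U$ without fixed points outside $B$ such that, with $x_v=X_{v,f(v)}$ and $y_v=X_{v,f^{-1}(v)}$:

- $x_v\le y_v$ for all $v\notin B$, and
- no $u,v\notin B$ satisfy both $X_{uv}<x_u$ and $X_{vu}<y_v$.

A perfect matching stable outside $B$ is such a table, with $x=y$. A stable partition without singletons is a table outside $\emptyset$. For marriage, a table outside $B$ simply means a perfect matching stable outside $B$.

**Lemma 3.3 (⋆).** *For roommates, w.h.p. the following holds for all $1\le k\le n/\log n$ and all $B$ with $|B|\le k$. Let $(x,y)$ and $(x',y')$ be the vectors of two tables outside $B$, set to zero on $B$.*

*(a) If $\max(x,x')\le\min(y,y')$ and $x(U)\ge(1+\eta)x'(U)$, then at most $Ck\log^3n$ agents have $x_v<x'_v$.*

*(b) If some $w\in B$ has $X_{uw}\ge x_u$ for all $u\notin B$, then $x(U)\le Ck\log n$.*

**Meets and reference tables.** The lattice operation on stable marriages (see [8]) extends to tables. The exceptional set does not grow with the number of tables.

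**Lemma 3.4.** *Let $f_1,\dots,f_m$ be tables outside $B_0$, let $B$ contain $B_0$ and all sets $f_i^{-1}(B_0)$, and let $Y$ be a side. Then there is a table outside a set $B'\supseteq B$ with $|B'|\le2|B|$ that has $x=\min_i x^i$ on $Y\setminus B'$ and $y=\max_i y^i$ on $\bar Y\setminus B'$. We call it their* meet.

*Proof.* For $u\in Y\setminus B$, let $v=f(u)$ be the favourite of $u$ among the agents $f_i(u)$. Then $v\notin B_0$. For each $i$, either $f_i(u)=v$, or $X_{uv}<x^i_u$ and hence $X_{vu}\ge y^i_v$. Thus $X_{vu}=\max_iy^i_v$, so $v$ determines $u$.

Extend $f$ to a bijection $Y\to\bar Y$, and put $B'=B\cup f(Y\cap B)$. A violation of either table condition outside $B'$ would also be a violation for some $f_i$. ∎

In particular, two tables with $O(k)$ exceptional agents always have a meet with $O(k)$ exceptional agents.

**Lemma 3.5 (⋆).** *W.h.p. the following holds.*

*(a) For marriage, fix a maximal chain of stable matchings and a side $Y$. For every $\sigma\in[\frac12\log^2n,\ n/\log^2n]$, the chain contains a matching $M$ with $(1-\eta)\sigma\le z^M(Y)\le\sigma$.*

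*(b) For roommates, every stable partition $\Pi$ has no singleton. It has $O(\log n)$ odd parties, with at most $\sqrt n\log n$ agents in total. Moreover, $y^\Pi_v\le\tau:=C_0\log^2n/\sqrt n$ for all $v$, where $C_0\ge1$ is a constant.*

*(c) For every such $\Pi$ and every $\sigma\in[\sqrt n/2,\sqrt n]$, there is a table outside a set $B$ with $|B|\le2$ such that $(1-\eta)\sigma\le x(U\setminus B)\le\sigma$. It satisfies $x\le x^\Pi$ and $y\ge y^\Pi$ outside $B$.*

**The envelope.** Call $\sigma$ *admissible* if it is an integer in $[\log^2n,\ n/\log^2n]$ for marriage, or if $\sigma=\sqrt n$ for roommates.

**Theorem 3.6.** *W.h.p., for every side $Y$ and every admissible $\sigma$, there is a nonnegative vector $\xi$ on $Y$, determined by the core, with*
$$(1-O(1/\log n))\,\sigma\le\xi(Y)\le\sigma,\qquad \max_v\xi_v\le C\sigma\log^2n/n,$$
*and with the following property.*

*Let $B_0\subseteq B$ and $|B|\le k$, where $1\le k\le\kappa$. Let $\mathcal F$ be any family of perfect matchings $M$ that are stable outside $B_0$ and satisfy $M(B_0)\subseteq B$. For marriage, assume also that $z^M(Y\setminus B)\ge\sigma$ for all $M\in\mathcal F$. Then*
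$$\bigl|\{v\in Y:\ z^M_v<\xi_v\text{ for some }M\in\mathcal F\}\bigr|\le Ck\log^3n .$$

*Proof.* Let $L=\lceil\log_2n\rceil$ and $\sigma_i=(1-\eta)^{4i+4}\sigma$ for $0\le i\le L$. Let $T_i$ be the table that Lemma 3.5 provides for $\sigma_i$. For roommates, use the same $\Pi$ for all $i$. Let $x^i$ be the $x$-vector of $T_i$ on $Y$, set to zero on its exceptional agents. By Lemmas 3.1(a) and 3.5, all entries are at most $C\sigma\log^2n/n$. Put $\xi=x^L$.

Say that a family *beats* $x^i$ at $v$ if one of its members has $z^M_v<x^i_v$. Let $p=C_1k\log^3n$ for a large constant $C_1$. We show by induction on $i$:

> Every subfamily of $\mathcal F$ with at most $2^i$ members beats $x^i$ at no more than $p$ agents.

The case $i=L$ proves the theorem, since one witness per agent gives a subfamily with at most $n$ members.

*Base case.* For marriage, apply Lemma 3.1(b) to $M$ and $T_0$.

For roommates, complete the parties of size two in $\Pi$ to a perfect matching $M'$. It is stable outside the odd parties. By Lemma 3.1(a), its total value outside them is $(1+o(\eta))\sqrt n$. By Lemma 3.1(c), taking the minimum with $z^M$ loses only $o(\eta\sqrt n)$. So does discarding $O(k)$ entries, each at most $\tau$.

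Hence the meet of $M$ and $\Pi$ has $x$-total at least $(1-\eta)\sqrt n\ge(1+\eta)\sigma_0$ outside the $O(k)$ agents that are exceptional for it or for $T_0$. Both this meet and $T_0$ satisfy $x\le x^\Pi\le y^\Pi\le y$ there. Now apply Lemma 3.3(a).

*Induction step.* A subfamily with at most $2^{i+1}$ members beats $x^i$ at no more than $2p$ agents. Form its meet, and then the meet of the result with $T_i$. This gives a table outside a set $B^*$ of size $O(k)$. Include the exceptional agents of $T_{i+1}$ in $B^*$. The $x$-vector of this table satisfies
$$
x(Y\setminus B^*)\ \ge\ x^i(Y)-(2p+|B^*|)\,\frac{C\sigma\log^2n}{n}\ \ge\ (1-\eta)^2\sigma_i\ \ge\ (1+\eta)\sigma_{i+1}.
$$
Compare it with $T_{i+1}$ by Lemma 3.1(b) or 3.3(a). For roommates, both tables again satisfy $x\le x^\Pi\le y^\Pi\le y$ outside $B^*$. It follows that the subfamily beats $x^{i+1}$ at $O(k\log^3n)$ agents. The implied constant does not depend on $C_1$ or $i$, so this number is at most $p$. ∎

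## 4 Control actions

**Deleting acceptability.** The algorithm matches the core well and then deletes all remaining blocking pairs.

**Proposition 4.1.** *W.h.p. the core has a perfect matching $M$ such that $M\cup\{ab\}$ has at most $(1+O(1/\log n))\Lambda$ blocking pairs, and every agent of $U$ has its partner among its first $O((r+s)\log^2n/\Lambda)$ choices. A deterministic polynomial-time algorithm finds a perfect matching with the first property w.h.p.*

*Proof.* For marriage, compute a maximal chain of stable matchings of the core [8], and return a member with the fewest objections. To analyse this, let $\sigma=\sqrt{\alpha n/\beta}$. Both $\sigma=2\alpha n/\Lambda$ and $n/\sigma=2\beta n/\Lambda$ are at least $\Lambda/2$. By Lemmas 3.5(a) and 3.1(a), some member has total $(1+O(\eta))\sigma$ for the men and $(1+O(\eta))n/\sigma$ for the women. Its expected number of objections is $(1+O(\eta))\Lambda$, and Chernoff's bound applies. The rank bound follows from Lemma 3.1(a) and (V).

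For roommates, compute a stable partition. Leave one agent of each odd party unmatched, and pair the others along their parties. The matched agents have values at most $\tau$, and no two of them block. We complete this matching by short augmenting paths, in the spirit of Motwani [13].

Let $G$ join two agents if each has the other among its first $2n\tau$ choices in the core. By (V), $G$ contains the binomial random graph of pairs with both values at most $\tau$, and all its values are $O(\tau)$. Since $n\tau^2\ge\log^4n$, union bounds give the following w.h.p.:

- Every set $A$ with $|A|\le n/100$ has at least $\min\{|A|\log^2n,\ n/2\}$ neighbours.
- Any two disjoint sets of size at least $n/100$ are joined by an edge.

Grow disjoint alternating trees from two unmatched agents. Suppose each has $m\le n/100$ outer vertices. We can attach $m$ new couples to each tree, because at most $8m+O(\log n)$ neighbours are already used or unmatched. After $O(\log n)$ such rounds, an edge joins the two outer sets. This yields an augmenting path of length $O(\log n)$.

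After $O(\log n)$ augmentations, the matching is perfect and $O(\log^2n)$ agents have new partners. Every blocking pair in the core contains one of them and has both values $O(\tau)$. W.h.p. each agent lies in $O(\log^4n)$ pairs with such values. So the core has $O(\log^6n)=O(\Lambda/\log n)$ blocking pairs. The total value is $(1+O(\eta))\sqrt n$ by Lemma 3.1(a), and Chernoff's bound again controls the objections. ∎

No other strategy is asymptotically better.

**Theorem 4.2.** *W.h.p. $\mathrm{opt}_{\mathsf{DelAcc}}\ge(1-O(\varepsilon))\Lambda$.*

*Proof.* For $0\le i\le\Lambda$, let $\mathcal M_i$ be the set of pairs $(M,B_0)$ in which $M$ is a perfect matching of the core, $|B_0|\le3\sqrt\Lambda$, and exactly $i$ blocking pairs avoid $B_0$.

Suppose that deleting a set $F$ of at most $\Lambda$ pairs yields a stable matching containing $ab$. Every originally acceptable pair of unmatched agents lies in $F$. For marriage, the two sides have equally many unmatched agents. So in both settings the set $B_0$ of unmatched agents has size at most $3\sqrt\Lambda$. Pairing them arbitrarily gives some $(M,B_0)\in\mathcal M_i$ with
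$$|F|\ge i+\mathrm{ob}(z^M).$$
We bound the right-hand side for all members of all $\mathcal M_i$.

*Choosing a benchmark.* Given $(M,B_0)\in\mathcal M_i$, let $B$ consist of $B_0$, the members of the $i$ blocking pairs, and all their partners. Then $|B|\le5\Lambda$.

For roommates, take the vector $\xi$ of Theorem 3.6. For marriage, put
$$\sigma_Y=\bigl\lfloor\min\{z^M(Y\setminus B),\ 2\Lambda/\gamma_Y\}\bigr\rfloor .$$
Since $\gamma_Y\ge\Lambda^2/(4n)$, we have $\sigma_Y\le n/\log^2n$. On the side $Y$, let $\xi$ be the vector for $\sigma_Y$ if $\sigma_Y\ge\log^2n$, and zero otherwise.

By (1) and Lemma 3.1(a), $\mathrm{ob}(\xi)$ has mean at least $(1-O(1/\log n))\Lambda$. Given the core, at most $n^2$ vectors $\xi$ can occur. So w.h.p. all of them satisfy
$$\mathrm{ob}(\xi)\ge(1-O(1/\log n))\Lambda. \tag{2}$$

*Objections that $M$ avoids.* An objection to $\xi$ is also an objection to $z^M$, unless its member in $U$ lies in $A=\{v:z^M_v<\xi_v\}$. Theorem 3.6, applied to $\{M\}$ with $B$ in both roles, gives $|A|=O(\Lambda\log^3n)$. Also $\gamma_Y\xi_v=O(\Lambda\log^2n/n)$ for $v\in Y$.

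The set $A$ is determined by the core. Given the core, the number of objections to $\xi$ from $A$ therefore has mean $\mu=O(\Lambda^2\log^5n/n)$. It is at least $\ell=i+30\varepsilon\Lambda$ with probability at most
$$(e\mu/\ell)^\ell\le(\Lambda\log^6n/n)^\ell .$$
Apply Lemma 3.2 with $t=\Lambda/n$. The expected number of members of $\mathcal M_i$ for which this happens is at most
$$
n^{O(\sqrt\Lambda)}e^{2\Lambda}\Bigl(\frac n\Lambda\Bigr)^i\Bigl(\frac{\Lambda\log^6n}{n}\Bigr)^{i+30\varepsilon\Lambda}
\le n^{O(\sqrt\Lambda)}e^{2\Lambda}(\log n)^{12\Lambda}\Bigl(\frac2{\sqrt n}\Bigr)^{30\varepsilon\Lambda}\le e^{-\Lambda}.
$$
Summing over $i$, we find that w.h.p. every member satisfies $i+\mathrm{ob}(z^M)\ge\mathrm{ob}(\xi)-30\varepsilon\Lambda$. Together with (2), this proves the theorem. ∎

**Deleting agents.** Here the algorithm of Chen and Schlotter [5] expresses the optimum through one stable partition, and a first-moment computation suffices.

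**Theorem 4.3 (⋆).** *W.h.p. $\mathrm{opt}_{\mathsf{DelAg}}=(1+O(1/\log n))\Lambda$.*

With Observation 2.1, this completes part 1 of Theorem 1.2.

*Remark 4.4.* The lower bound also holds for adding agents, however the pool of addable agents is designed. Given a successful addition, one can instead delete the original agents who are matched to newcomers.

## 5 Bribery actions

**Reordering lists.** Part 2 of Theorem 1.2 follows from Observation 2.1, Proposition 4.1 and Theorem 4.3.

**Swapping adjacent agents.** Take the matching of Proposition 4.1. For each blocking pair, let a member in $U$ move its partner to the top. This uses $O((r+s)\log^2n)$ swaps, which is the upper bound in part 3.

For the lower bound, the briber may touch many more agents than there are objections. Here we need Theorem 3.6 for large families.

**Theorem 5.1.** *W.h.p. $\mathrm{opt}_{\mathsf{Swap}}>\nu/\log^{100}n$.*

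*Proof.* Suppose that $M\cup\{ab\}$ is stable after $\ell\le\nu/\log^{100}n$ swaps. By Theorem 4.2, $\ell\ge1$. The lists are complete, so $M$ is perfect. For the original lists, it is stable outside the set $S$ of bribed agents.

Write $z=z^M$ and $Z_Y=z(Y\setminus S)$. For $|B|\le\kappa$, Lemma 3.1(a) applies to both $S$ and $S\cup B$. Each factor in its product can only decrease when $B$ is removed. Hence
$$
Z_YZ_{\bar Y}=(1+o(1))n,\qquad z(Y\setminus B)\ge(1-o(1))Z_Y\quad\text{whenever }|B|\le\kappa. \tag{3}
$$

*Step 1: no side has a very small total.* Suppose $Z_{\bar Y}\le\log^{90}n$, which can only happen for marriage. Apply Theorem 3.6 on $Y$ to $\{M\}$, with $\sigma=\lfloor n/\log^{91}n\rfloor$ and $B_0=B=S\cup M(S)$. Then $z\ge\xi$ at all but $O(\ell\log^3n)$ agents of $Y$.

On the other hand, $\nu\ge\log^{100}n$, so w.h.p. $\mathrm{ob}(\xi)\ge\nu/(4\log^{91}n)\ge\frac14\ell\log^9n$. Thus an unbribed agent objects to $z$, a contradiction.

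*Step 2: heavy and fragile agents.* Put $\sigma_Y=\lfloor Z_Y/2\rfloor$ for marriage and $\sigma_U=\sqrt n$ for roommates. These numbers are admissible, and $n/5\le\sigma_Y\sigma_{\bar Y}\le n$. There are at most $n^2$ choices for them. All new failure probabilities below are superpolynomially small, so we may treat them as fixed. Define
$$
\sigma=\min_Y\sigma_Y,\quad D=\frac{\sigma}{\log^{87}n},\quad \Delta=\frac{2D}n,\quad t_Y=\frac{\sigma_Y\log^{13}n}{n},\quad V=\sum_Y\gamma_Y\sigma_Y .
$$
Then $D\ge\log^2n$, $V\ge\Lambda/3$ by (1), and $V\ge\nu/(5\sigma)$.

Call an agent *heavy* if its list receives more than $D$ swaps, and *light* otherwise. The number $h$ of heavy agents satisfies
$$h\le\ell/D\le5V/\log^{13}n. \tag{4}$$
By (V), a light agent keeps the order of any two agents whose values differ by more than $\Delta$.

Let $J=\lceil\log n\rceil+1$ and $1\le j\le J$. A pair $\{u,v\}$ with $u\in Y$ and $v\in\bar Y$ is *$j$-low* if $X_{uv}\le jt_Y$ and $X_{vu}\le jt_{\bar Y}$. An agent is *$j$-fragile* if its own values for two of its $j$-low pairs differ by at most $\Delta$.

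W.h.p. the graph of $J$-low pairs has maximum degree at most $d=C\log^{28}n$. Given this graph, its values are independent and uniform in their ranges. So the agents are $J$-fragile independently, each with probability at most $d^2\Delta/(Jt_Y)=O(\log^{-45}n)$. Thus w.h.p. the $J$-fragile agents and their neighbours in this graph number $o(\kappa)$.

Let $B_j$ be the union of the couples of $M$ that are not $j$-low or that contain a heavy agent. Markov's inequality gives $|B_j|\le|B_1|=O(n/\log^{13}n)\le\kappa/2$.

A blocking pair of $M$ for the original lists that avoids $B_j$ is $j$-low. It no longer blocks after the swaps, so one of its members is $j$-fragile.

*Step 3: an envelope determined by the low pairs.* For a set $A$ with $|A|\le\kappa/2$, let $A_0$ consist of $A$ and the $j$-fragile agents. Let $A_1$ consist of $A_0$ and the $j$-low neighbours of $j$-fragile agents. Let $\mathcal F(j,A)$ be the family of perfect matchings $N$ such that:

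- $N(A)=A$, and all couples outside $A$ are $j$-low;
- $N$ is stable outside $A_0$;
- for marriage, $z^N(Y\setminus A_1)\ge\sigma_Y$ on both sides.

By Step 2 and (3), $M\in\mathcal F(j,B_j)$. If $\mathcal F(j,A)$ is nonempty, define $\zeta=\zeta^{j,A}$ to be zero on $A$ and
$$\zeta_u=\Bigl(\min_{N\in\mathcal F(j,A)}z^N_u-\Delta\Bigr)_+\qquad\text{for }u\notin A .$$
Both the family and $\zeta$ depend only on the $j$-low pairs and their values. Every member satisfies $N(A_0)\subseteq A_1$, and $|A_1|\le\kappa$. So Theorem 3.6 gives
$$\zeta(Y)\ge\sigma_Y/2\quad\text{for every side }Y. \tag{5}$$
Moreover, for any agent $w$, including $a$ and $b$:
$$\text{if }X_{uw}<\zeta^{j,B_j}_u,\text{ then }u\text{ prefers }w\text{ to }M(u)\text{ after the swaps.}\tag{6}$$

*Step 4: shrinking the exceptional set.* Fix $j<J$ and $A$. Say that $u\in\bar Y\setminus A$ *tempts* $w\in A\cap Y$ if
$$X_{uw}<\zeta_u\quad\text{and}\quad jt_Y<X_{wu}\le(j+\tfrac12)t_Y .$$
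Condition on the $j$-low pairs and their values, and suppose that (5) and the degree bound hold for them. The other pairs remain independent, and each produces a temptation with probability at least $\zeta_ut_Y/2$. The $j$-low neighbours of $w$ contribute only $o(\sigma_{\bar Y})$ to $\zeta(\bar Y)$.

So the agents of $A$ are untempted independently, each with probability at most $\exp(-c\log^{13}n)$. A union bound over $j$, $A$ and the untempted subset shows that w.h.p. at most $|A|/10$ agents are untempted whenever $\mathcal F(j,A)\neq\emptyset$.

Now take $A=B_j$. A light agent $w\in Y$ with $z_w>(j+1)t_Y$ lies in $B_j$. It must be untempted, since otherwise (6) and $t_Y/2>\Delta$ give a pair that blocks after the swaps. Every couple in $B_{j+1}$ contains such an agent or a heavy one. Therefore
$$|B_{j+1}|\le2h+|B_j|/5,\qquad\text{and so}\qquad |B_J|\le3h+1 .$$

*Step 5: an objection survives.* By (4), $B_J$ is one of $\exp(o(V))$ sets of size at most $15V/\log^{13}n+1$. For each such set $A$, the vector $\zeta^{J,A}$ is determined by the core. By (5), it has no objection with probability at most $e^{-V/2}$.

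Hence w.h.p. there is an objection to $\zeta^{J,B_J}$. The lists of $a$ and $b$ are unchanged, so by (6) this objection blocks $M\cup\{ab\}$ after the swaps. This is a contradiction. ∎

This completes the proof of Theorem 1.2.

## 6 Conclusion

For all but a vanishing fraction of the pairs in a uniformly random market, we found the asymptotic cost of making the pair stable by deleting agents or acceptable pairs. On these instances, the NP-hardness of pair deletion does not prevent asymptotically optimal control. What distinguishes swap bribery is its cost: for a typical pair it needs $n^{1-o(1)}$ actions, while the other three actions need order $\sqrt n$.

Several questions remain. We determined the cost of $\mathsf{Reorder}$ only within a factor of two. For $\mathsf{Swap}$, our bounds differ by logarithmic factors, and for marriage also by the ratio of the two ranks. We did not optimize the logarithmic exponents, so the results are purely asymptotic. Finally, it would be interesting to know which models of correlated preferences admit an envelope theorem.

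## References

1. Ashlagi, I., Braverman, M., Zhao, G.: Welfare distribution in two-sided random matching markets. arXiv:2302.08599 (2023)
2. Ashlagi, I., Kanoria, Y., Leshno, J.: Unbalanced random matching markets: The stark effect of competition. J. Political Economy 125(1), 69–98 (2017)
3. Boehmer, K., Boehmer, N.: Worst- and average-case robustness of stable matchings: (Counting) complexity and experiments. arXiv:2408.09160 (2024)
4. Boehmer, N., Bredereck, R., Heeger, K., Niedermeier, R.: Bribery and control in stable marriage. J. Artificial Intelligence Research 71, 993–1048 (2021)
5. Chen, J., Schlotter, I.: Control and bribery in Stable Marriage and Stable Roommates: A complete complexity landscape. arXiv preprint (2025)
6. Chin, B., Michelen, M.: The random stable roommates problem typically has no solution. arXiv:2601.07612 (2026)
7. Gale, D., Shapley, L.S.: College admissions and the stability of marriage. Amer. Math. Monthly 69(1), 9–15 (1962)
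8. Gusfield, D., Irving, R.W.: The Stable Marriage Problem: Structure and Algorithms. MIT Press (1989)
9. Irving, R.W.: An efficient algorithm for the "stable roommates" problem. J. Algorithms 6(4), 577–595 (1985)
10. Kanoria, Y., Min, S., Qian, P.: The competition for partners in matching markets. arXiv:2006.14653 (2020)
11. Knuth, D.E.: Mariages stables. Les Presses de l'Université de Montréal (1976)
12. McVitie, D.G., Wilson, L.B.: The stable marriage problem. Comm. ACM 14(7), 486–490 (1971)
13. Motwani, R.: Average-case analysis of algorithms for matchings and related problems. J. ACM 41(6), 1329–1356 (1994)
14. Pittel, B.: On likely solutions of a stable marriage problem. Ann. Appl. Probab. 2(2), 358–401 (1992)
15. Pittel, B.: On random stable partitions. arXiv:1705.08340 (2017)
16. Tan, J.J.M.: A necessary and sufficient condition for the existence of a complete stable matching. J. Algorithms 12, 154–178 (1991)
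17. Wilson, L.B.: An analysis of the stable marriage assignment algorithm. BIT 12, 569–575 (1972)

## A Additional material for Section 3

Write $\mathrm{Po}(t;m)=e^{-t}t^m/m!$ and $(n)_m=n!/(n-m)!$. In A.1 and A.2, all side totals that are raised to a power lie in $[n^{-10},n]$. Changing such an exponent, or the argument of a factorial, by $O(k)$ therefore costs a factor $n^{O(k)}$.

The following estimate uses the device of Pittel [15, Lemma 4.1].

**Lemma A.1.** *Take at most four pairs $(g^i,h^i)$ of vectors in $[0,1]^U$. Let $q_{uv}$ be the area of $\bigcup_i[0,g^i_u]\times[0,h^i_v]$, and assume $q_{uv}=q_{vu}$. Let $G$ be a graph of maximum degree at most four. Then the product of $1-q_{uv}$ over the acceptable pairs outside $G$ is at most*
$$C\exp\Bigl(-\tfrac12\sum_Y\sum_{u\in Y,\,v\in\bar Y}q_{uv}\Bigr).$$

*Proof.* Let $\theta$ be the largest of the products $\|g^i|_Y\|_2\,\|h^i|_{\bar Y}\|_2$. Over all terms of the displayed sum, $\sum q_{uv}^2\ge\theta^2$. The terms missing from the product are the edges of $G$ and the diagonal. By Cauchy–Schwarz, they contribute $O(\theta)$ to $\sum q_{uv}$. Now use $1-q\le e^{-q-q^2/2}$. The resulting correction $\exp(O(\theta)-\theta^2/4)$ is bounded. ∎

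### A.1 Proofs of Lemmas 3.1 and 3.2

Put $l=\min(z,z')$, $\rho=(z-z')_+$ and $\pi=(z'-z)_+$. Let $R$ and $P$ be the supports of $\rho$ and $\pi$. Call $(B,M,M',P,R)$ the *type*, and put $p=|P|$.

*Counting types.* Stability gives $M(P)\subseteq R\cup B$ and $M'(R)\subseteq P\cup B$. Thus $P$ meets each couple of $M$ at most once. Up to $O(k)$ exceptions, $R=M(P)$ and $M'\circ M$ permutes $P$.

So a type is specified by $M$, the set $P$, a side-preserving permutation of $P$, and $O(k)$ further entries. For given $p$, the number of types is at most $n^{O(k)}$ times
$$n!\,(n)_p\quad\text{for marriage},\qquad (n-1)!!\;2^p\,(n/2)_p\quad\text{for roommates}.$$

*Integrating.* Fix a type and condition on $z$ and $z'$. The pairs outside $M\cup M'$ are independent, and each must avoid a region of area $z_uz_v+z'_uz'_v-l_ul_v$. By Lemma A.1, the probability of this is at most $Ce^{-E_0-E_1}$, where
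$$E_0=\tfrac12\langle l,l\rangle+\langle l,\rho+\pi\rangle,\qquad E_1=\tfrac12\langle\rho,\rho\rangle+\tfrac12\langle\pi,\pi\rangle .$$

Let $W$ be the measure with density $e^{-E_0}$, summed over all types. Its variables are the $l_v$ for $v\notin B$, subject to $l(Y)\in[n^{-10},n]$, and the gaps $|z_v-z'_v|\in[0,\infty)$ for $v\in P\cup R$. Given the type and $l$, the gaps are independent exponentials under $W$, with rate $l(\bar Y)$ on the side $Y$.

Each side has $p+O(k)$ gaps for marriage, and there are $2p+O(k)$ gaps for roommates. Fixing $l(Y)$ contributes a volume of at most $n^{O(k)}l(Y)^n/n!$. Integrate out the gaps and multiply by the number of types. In both settings, for given $p$, the density of the side totals is at most
$$n^{O(k)}\,\mathrm{Po}\bigl(\tfrac12\langle l,l\rangle;\ |U|/2-p\bigr). \tag{7}$$
Hence $W$ has total mass $n^{O(k)}$.

It now suffices to show that each violation in Lemma 3.1 carries an extra factor $n^{-C'k}$, where $C'$ can be made arbitrarily large by increasing $C$. Markov's inequality and a sum over $k$ then finish the proof.

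(a) Take $M'=M$. The first claim follows from (7) and $\mathrm{Po}(t;m)\le\exp(-c(t-m)^2/(t+m))$. Given its total, $z|_Y$ is uniform on a simplex under $W$. So some entry exceeds $\lambda z(Y)/n$ with probability at most $ne^{-\lambda/2}$.

(b) The hypothesis gives $\rho(Y)\ge\eta\,l(Y)$, and thus $E_1\ge\eta\,l(Y)\rho(\bar Y)$. Each gap in $R\cap\bar Y$ then contributes an extra factor $1/(1+\eta)$. Finally, $|P\cap Y|\le|R\cap\bar Y|+k$.

(c) Here $E_1\ge\pi(U)^2/2$.

(d) Let $Y$ be the men. Each man who moves goes to the next woman who prefers him to her partner in $M'$. Thus no $u\in Y$ and $v\in\bar Y$ satisfy both $X_{uv}<z_u$ and $X_{vu}<z'_v$. Lemma A.1, applied to $\max(z,z')$, gives the exponent $E_0+\rho(Y)\pi(\bar Y)$. So w.h.p. $\rho(Y)\pi(\bar Y)\le C\log n$.

Put $\delta=\rho(Y)/z(Y)$. Part (a) gives $\pi(\bar Y)/z(\bar Y)\ge\delta-O(n^{-1/3})$ and $z(Y)z(\bar Y)\ge n/2$. Hence $\delta=O(n^{-1/3})$. The claim for the women follows from (a).

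For Lemma 3.2, condition on $z$, set to zero on $B$. The probability that exactly $i$ pairs outside $B$ block is at most
$$t^{-i}\prod_{\{u,v\}\notin M}\bigl(1-(1-t)z_uz_v\bigr)\le Ct^{-i}e^{-(1-t)\langle z,z\rangle/2}.$$
Rescaling $z$ by $\sqrt{1-t}$ costs at most $(1-t)^{-n}\le e^{2tn}$. What remains is bounded by the mass of $W$. ∎

### A.2 Proof of Lemma 3.3

Let $f,f'$ be the tables. For part (b), take $f'=f$. In both parts we then have
$$l=\min(x,x')\ \le\ \hat x=\max(x,x')\ \le\ \hat y=\min(y,y')\ \le\ h=\max(y,y').$$
A type now consists of $B,f,f'$ and the order of the four values at each agent outside $B$. Let $P=\{x<x'\}$, $Q=\{x>x'\}$ and $d=|P\cup Q|$.

*Counting types.* The table conditions give
$$f(P)\subseteq\{y>y'\}\cup B,\qquad f'^{-1}(\{y>y'\})\subseteq P\cup B .$$
So, up to $O(k)$ exceptions, $f(P)=f'(P)=\{y>y'\}$. Likewise $f(Q)=f'(Q)=\{y<y'\}$.

Hence there is a permutation $g$ that, up to $O(k)$ exceptions, sends each $u$ to the worse of $f(u)$ and $f'(u)$, and satisfies $\hat y_v=X_{v,g^{-1}(v)}$. Let $m$ count the agents outside the 2-cycles of $g$. Then $\hat x<\hat y$ holds at $m+O(k)$ agents.

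There are at most $\binom nm m!\,(n-m-1)!!=n!/(n-m)!!$ choices of $g$. The type is specified by $g$, the sets $P$ and $Q$, a permutation of each, and $O(k)$ further entries. For given $m$ and $d$, this leaves at most
$$n^{O(k)}\,(n)_d\,\frac{n!}{(n-m)!!}$$
types.

*Integrating.* Consider a pair $\{u,v\}$ not used by $f$ or $f'$. The region that $(X_{uv},X_{vu})$ must avoid is a union of four rectangles as in Lemma A.1. It contains $[0,\hat x_u]\times[0,\hat x_v]$, the three sets
$$[0,\hat x_u]\times[\hat x_v,\hat y_v],\qquad[0,l_u]\times[\hat y_v,h_v],\qquad[x'_u,x_u]\times[y'_v,y_v],$$
and their counterparts with the roles of $u$ and $v$ exchanged. Reversed intervals are empty. These seven sets have disjoint interiors.

Put $S=\hat x(U)$ and $L=l(U)$. Lemma A.1 gives the probability bound $Ce^{-E_0-E_1}$ with
$$E_0=\tfrac12S^2+S\,(\hat y-\hat x)(U)+L\,(h-\hat y)(U),\qquad E_1=(x-x')_+(U)\cdot(y-y')_+(U).$$
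Use $l$ and the nonzero gaps in $l\le\hat x\le\hat y\le h$ as variables. Up to factors $n^{O(k)}$, integrating $e^{-E_0}$ over the upper two kinds of gaps gives $e^{-S^2/2}S^{-m}L^{-d}$. For fixed $S$, integrating $L^{-d}$ over the remaining variables gives
$$\int_0^S\frac{L^{n-d}}{n!}\,\frac{(S-L)^{d-1}}{(d-1)!}\,dL=\frac{(n-d)!}{(n!)^2}\,S^n .$$
The right-hand side is also valid for $d=0$. After multiplying by the number of types, the density of $S$ is at most
$$n^{O(k)}\frac{S^{n-m}e^{-S^2/2}}{(n-m)!!}=n^{O(k)}\,\mathrm{Po}\Bigl(\frac{S^2}2;\frac{n-m}2\Bigr).$$
So the total mass is again $n^{O(k)}$, and we conclude as in A.1.

In (a), we have $E_1\ge\eta L\,(y-y')_+(U)$. Each of the at least $|P|-k$ agents with $y_v>y'_v$ therefore contributes an extra factor $1/(1+\eta)$.

In (b), there are at most $n$ choices of $w$. All but two of the values $X_{uw}$ are still unused, so the hypothesis contributes an extra factor of at most $e^{2-x(U)}$. ∎

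### A.3 Proof of Lemma 3.5

(a) The number of proposals in deferred acceptance is dominated by the coupon collector's time [17]. It is therefore $O(n\log n)$ w.h.p. By (V), the matching that is optimal for a side gives that side total value $O(\log n)$. By Lemma 3.1(a), the other side has total $\Omega(n/\log n)$. A maximal chain joins the two optimal matchings by single rotations, so Lemma 3.1(d) proves the claim.

(b) We use three results of Pittel [15, Lemma 4.2, Corollaries 4.3 and 4.4]:

- A singleton occurs with probability $O(n^2e^{-\sqrt n})$.
- The odd parties contain at least $\sqrt n\log n$ agents with probability $O(e^{-\log^2n/3})$.
- A given permutation with no fixed point, no even cycle longer than two, and $m$ agents in odd cycles is stable with probability $O(1/(n+m-1)!!)$.

Comparing factors shows that, whenever $N-m$ is even and nonnegative,
$$\binom Nm\,m!\,(N-m-1)!!\le(N+m-1)!!. \tag{8}$$
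Give a permutation with $q$ odd cycles the weight $2^q$. The permutations of $m$ elements have total weight at most $(m+1)!$. By (8), the stable partitions without singletons have expected total weight $O(n^2)$. Thus $q=O(\log n)$ w.h.p.

For any agent $v$, we can remove one agent from each odd party and pair the others along their parties so that $v$ gets its predecessor. Pair the removed agents arbitrarily. The result is stable outside $O(\log n)$ agents, and Lemma 3.1(a) gives $y^\Pi_v\le\tau$.

(c) We run a proposal sequence like that of McVitie and Wilson [12]. Fix an agent $o$ and start with $f=\Pi$. At any time, let $w=f(o)$ and $B=\{o,w\}$. If some $u\notin B$ has $X_{uw}<x_u$, choose the one that $w$ likes best, and exchange the images $f(u)$ and $f(o)$. Repeat as long as possible.

Outside $o$, the vector $x$ only decreases, and each step decreases one entry. So the process ends. A chosen $u$ satisfies $X_{uw}<x^\Pi_u$, and hence $X_{wu}\ge y^\Pi_w$. Thus $x\le x^\Pi\le y^\Pi\le y$ always holds outside $B$.

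Each $v\notin B$ either has its original predecessor, or chose its favourite among the agents then willing to take it. The set of willing agents only shrinks. So $f$ is always a table outside $B$.

Initially $x(U\setminus B)\ge(1-\eta)\sqrt n$, by Lemma 3.1(a) applied to the parties of size two. At the end, $x(U\setminus B)=O(\log n)$ by Lemma 3.3(b). Each step changes this total by at most three. The first table with total at most $\sigma$ is as required. ∎

## B Additional material for Section 4

### B.1 Proof of Theorem 4.3

For $v\in U$, consider $X_{va}$ if $a$ prefers $v$ to $b$, and $X_{vb}$ if $b$ prefers $v$ to $a$. Let $\theta_v$ be the least of these values, or $1$ if there is none. The $\theta_v$ are independent of each other and of the core. For $v\in Y$, the density of $\theta_v$ on $[0,1)$ is at most $\gamma_Y$, and $\Pr(\theta_v>y)\le e^{-\gamma_Yy}$.

Keep a pair $\{u,v\}$ of the core only if $X_{uv}<\theta_u$ and $X_{vu}<\theta_v$. Take a stable partition of this truncated instance. Let it have $q$ odd parties of size at least three and $J$ singletons, of which $q'$ have $\theta_v=1$. The correctness proof of Algorithm 1 in [5] shows that
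$$\mathrm{opt}_{\mathsf{DelAg}}=q+J-q'. \tag{9}$$

By Observation 2.1 and Proposition 4.1, this is at most $3\Lambda$ w.h.p. Two singletons with $\theta=1$ cannot be mutually acceptable. So $q'\le1$ for roommates. For marriage, each side has $J/2$ singletons, and those with $\theta=1$ lie on one side. In both cases $J\le6\Lambda$.

We bound the expected number of stable partitions with a given $J\le6\Lambda$, each weighted by $2^{q+q'}$. Condition on the vector $y$ of predecessor values, with $y_v=0$ for singletons. Stability requires the following independent events.

1. Each agent in an odd party of size at least three prefers its successor. This has probability $y_v$.
2. No two non-singletons prefer each other to their predecessors. By Lemma A.1, applied to the pairs that are not consecutive in a party, this has probability at most $Ce^{-\langle y,y\rangle/2}$.
3. Every non-singleton has $\theta_v>y_v$. This has probability at most $\exp(-\sum_Y\gamma_Yy(Y))$.
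4. For each singleton $v\in Y$, no $u$ has $X_{uv}<y_u$ and $X_{vu}<\theta_v$. Including the weight $2$ for $\theta_v=1$, this contributes at most $\min\{2,\ \gamma_Y/y(\bar Y)+2e^{-y(\bar Y)}\}$.

*The first two events.* Fix the set of singletons, and sum over the remaining choices with weight $2^q$.

For marriage, let $N=n-J/2$. The two side totals have density at most $CN\,\mathrm{Po}(y(Y)y(\bar Y);N-1)$.

For roommates, let $N=n-J$, and let $m$ agents lie in odd parties of size at least three. Each permutation gives the total $Z=y(U)$ a density of at most $CZ^{N+m-1}e^{-Z^2/2}/(N+m-1)!$. This is $C/(N+m-1)!!$ times the chi density with $N+m$ degrees of freedom. By (8), the weighted sum over permutations is at most $C(m+1)$ times that density.

In both settings the total mass is $O(n^3)$.

*Negligible regions.* The choice of singletons and the fourth event together contribute at most $n^{O(\Lambda)}$. Put $\delta=\log^{-3}n$. The region $y(Y)y(\bar Y)<(1-\delta)n$ has mass $O(n^3)e^{-c\delta^2n}$, so it is negligible.

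Outside this region, suppose that $y(Y)<\log^2n$ for some side, which can only happen for marriage. Since $\gamma_{\bar Y}n\ge\Lambda^2/4$, the third event has probability at most $\exp(-\Lambda^2/(8\log^2n))$. This is also negligible.

*The main region.* Here $e^{-y(\bar Y)}\le n^{-10}\gamma_Y/y(\bar Y)$. By (1), the third event contributes at most $e^{-(1-\delta)\Lambda}$. Put $\Lambda'=\Lambda/\sqrt{1-\delta}$. Up to a constant factor, the choice of singletons and the fourth event contribute at most
$$\frac{\Lambda'^J}{J!}\quad\text{for roommates},\qquad \frac{(\Lambda'/2)^J}{((J/2)!)^2}\le\frac{\Lambda'^J}{J!}\quad\text{for marriage}.$$
The expected weighted count is therefore at most
$$O(n^3)\,e^{2\delta\Lambda}\,\mathrm{Po}(\Lambda';J).$$

The values of $J$ with $|J-\Lambda|>\Lambda/\log n$ have total Poisson probability at most $\exp(-c\Lambda/\log^2n)$. A partition with $q+q'>\Lambda/\log n$ has weight more than $2^{\Lambda/\log n}$. Since $\Lambda\ge\frac12\log^7n$, Markov's inequality excludes both possibilities w.h.p. The theorem now follows from (9). ∎
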